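# Sums of Squares and a Lower Bound for Finite Mixtures under the Kullback-Leibler Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Against softmax linear predictors with bounded $n$-dimensional signals and $d$ classes, the optimal regularised regret under Kullback-Leibler loss is $\frac k2\ln T+O(1)$, where $k=n(d-1)$. It is attained by a Bayesian integral. We ask how many terms a finite mixture needs in order to replace the integral, for signals in the unit ball and deterministic strategies that fix the mixture before reading the signal.

The answer is $r+1$, where $r$ is the largest number of squares needed to write the biquadratic form of an inverse Fisher information matrix of the model. With at most $r$ terms, the coefficient of $\ln T$ is bounded away from $k/2$, whatever the regularisation. With $r+1$ terms, it can be brought arbitrarily close to $k/2$ by increasing the regularisation parameter. For $n\ge2$ and $d\ge3$ we prove that $k/2+1\le r<k$, with equality on the left if $n=2$ or $d=3$. As $n,d\to\infty$, we have $r\le(1+o(1))k/\sqrt2$.

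**Keywords:** On-line learning, competitive prediction, loss bounds, sums of squares.

## 1. Introduction

In on-line regression a learner repeatedly reads a signal, makes a prediction and observes an outcome. No assumption is made about how the data arise. The learner is judged by its regret, which is the excess of its cumulative loss over that of the best strategy in a pool of competitors.

Dzhamtyrova and Kalnishkan (2021) study the case where predictions and outcomes are distributions on $d$ classes, the loss is the Kullback-Leibler divergence, and the competitors are softmax linear functions of a signal from $\mathbb R^n$. A competitor $\theta$ is charged the penalty $a\|\theta\|^2$. They prove that no strategy has regret below $\frac k2\ln T-C$, where $k=n(d-1)$, and that the Bayesian mixture matches this bound on bounded signals.

The Bayesian mixture is an integral over all competitors. Their Remark 3 points out that it has to be evaluated numerically. Quadrature and posterior sampling both replace it with a weighted average of finitely many competitors, which we call *nodes*. This raises the question of how many nodes are needed to keep the coefficient $k/2$.

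We answer this question for signals in the unit ball and deterministic strategies that choose the nodes before reading the signal. There is a threshold $r=r(n,d)$. Every strategy with at most $r$ nodes has worst-case regret at least $(k/2+\kappa)\ln T-C$, where $\kappa>0$ does not depend on $a$. With $r+1$ nodes, the coefficient $(1+O(a^{-1/2}))k/2$ is attainable for all large $a$.

One might expect $r=k$, because $k+1$ points are needed to reproduce a nonsingular covariance matrix in $k$ dimensions. This is correct only if $n=1$ or $d=2$. Softmax predictions test the covariance only on product vectors $v\otimes x$, so the nodes need to reproduce a biquadratic form rather than a matrix. Such a form may be a sum of far fewer than $k$ squares. With three classes, for example, the required number of nodes is exactly $n+2$, while $k+1=2n+1$.

### 1.1. Related Work

Logarithmic regret for Bayesian mixtures of generalised linear models goes back to Kakade and Ng (2005). The multiclass case is treated by Foster et al. (2018) and Dzhamtyrova and Kalnishkan (2019). Shamir (2020) gives lower bounds for unrestricted strategies.

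The closest earlier results concern a single node. For binary outcomes, Hazan et al. (2014) prove polynomial lower bounds over horizons up to exponential in the norm of the competitors. In exponential families without signals, Grünwald and Kotłowski (2010) show that predictions taken from the model can miss the optimal coefficient when the variance of the data differs from that of the model. Kotłowski et al. (2010) recover the coefficient by flattening the predictions. Our lower bound exploits the same variance mismatch, and our algorithm can be viewed as flattening with as few nodes as possible.

At the other extreme, the guarantees of Jézéquel et al. (2021) and of Di Gennaro et al. (2026) use on the order of $T^3\ln T$ random samples per step. We know of no published result that determines the number of nodes needed for the optimal coefficient.

Our algorithm combines the aggregating algorithm (Vovk, 2001) with the simplex rule for matching two moments (Julier and Uhlmann, 2002). Its analysis uses generalised self-concordance (Bach, 2010). The algebra uses the Gram matrix method of Choi et al. (1995), the rank reduction of Barvinok (1995) and Pataki (1998), and a factorisation theorem of Blekherman et al. (2019). Forcing long sums of squares by prescribing real zeros is also a known device (Scheiderer, 2017).

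## 2. Preliminaries

### 2.1. Games and Losses

Fix $n\ge1$ and $d\ge2$. Predictions and outcomes lie in the simplex $\Delta\subset\mathbb R^d$ with vertices $e_1,\dots,e_d$. The loss is
$$\lambda(\gamma,y)=\sum_i y^{(i)}\ln\frac{y^{(i)}}{\gamma^{(i)}},$$
with the convention $0\ln0=0$. Signals $x\in\mathbb R^n$ always satisfy $\|x\|\le1$. A prime denotes transposition.

### 2.2. Competitors

The competitor $\theta=(\theta_1,\dots,\theta_d)\in\mathbb R^{nd}$ predicts $\xi(\theta,x)$, where
$$\xi_i(\theta,x)=\frac{e^{\theta_i'x}}{\sum_l e^{\theta_l'x}}.$$
Let $V=\{v\in\mathbb R^d:\sum_iv_i=0\}$ and $\Theta=V\otimes\mathbb R^n$, so that $\dim\Theta=k$. Projecting $\theta$ on $\Theta$ preserves its predictions and does not increase its norm. We therefore take all competitors in $\Theta$ and regard all $nd\times nd$ matrices below as operators on $\Theta$.

Let $\mathrm{Loss}(T)$ and $\mathrm{Loss}_\theta(T)$ be the cumulative losses of the learner and of $\theta$. For $a>0$ put
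$$Q_t(\theta)=\mathrm{Loss}_\theta(t)+a\|\theta\|^2,\qquad R_T=\mathrm{Loss}(T)-\min_\theta Q_T(\theta).$$

The loss of $\theta$ on $(x,e_i)$ has gradient $g_i=g_i(\theta,x)=(\xi(\theta,x)-e_i)\otimes x$. For every outcome its Hessian is
$$H(\theta,x)=\sum_{i<l}\xi_i\xi_l\,(e_i-e_l)(e_i-e_l)'\otimes xx'=\sum_i\xi_i\,g_ig_i'. \tag{1}$$
We have $\sum_i\xi_ig_i=0$, $\|g_i\|\le\sqrt2$ and $H\preccurlyeq I/2$. The last bound is Lemma 6 of Dzhamtyrova and Kalnishkan (2021). The derivative of $\ln(\xi_i\xi_l)$ in a direction $\delta$ is at most $3\|\delta\|$ in absolute value, so (1) gives
$$e^{-3\|\delta\|}H(\theta,x)\preccurlyeq H(\theta+\delta,x)\preccurlyeq e^{3\|\delta\|}H(\theta,x). \tag{2}$$

**Lemma 1** *Let $0<\eta\le1$, $g=g_i(\theta,x)$ and $H=H(\theta,x)$. For all $\delta\in\Theta$,*
$$\left(\frac{\xi_i(\theta+\delta,x)}{\xi_i(\theta,x)}\right)^{\eta}=1-\eta g'\delta+\frac{\eta^2}2(g'\delta)^2-\frac\eta2\delta'H\delta+O\Big(\|\delta\|e^{6\|\delta\|}\big((g'\delta)^2+\delta'H\delta\big)\Big),$$
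*where the implied constant is absolute.*

**Proof** Put $\varphi(s)=\ln\xi_i(\theta,x)-\ln\xi_i(\theta+s\delta,x)$. On $[0,1]$ we have
$$|\dot\varphi|\le\sqrt2\|\delta\|,\qquad 0\le\ddot\varphi\le\min\big(\|\delta\|^2/2,\ e^{3\|\delta\|}\delta'H\delta\big),\qquad|\dddot\varphi|\le3\|\delta\|\ddot\varphi.$$
Hence $\dot\varphi^2\le2(g'\delta)^2+2\max\ddot\varphi^2\le2(g'\delta)^2+e^{4\|\delta\|}\delta'H\delta$. Substitute these bounds into the third derivative of $e^{-\eta\varphi}$, which is $(-\eta\dddot\varphi+3\eta^2\dot\varphi\ddot\varphi-\eta^3\dot\varphi^3)e^{-\eta\varphi}$, and apply Taylor's formula. ■

### 2.3. Finite Mixtures

An *$M$-node strategy* acts according to the following protocol. Its choices are arbitrary deterministic functions of the past signals and outcomes.

**for** $t=1,2,\dots$ **do**
  the learner chooses nodes $\vartheta_1,\dots,\vartheta_M\in\Theta$ and weights $w_j\ge0$ summing to 1
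  the learner reads $x_t$ and predicts $\gamma_t=\sum_jw_j\,\xi(\vartheta_j,x_t)$
  the learner sees $y_t\in\Delta$
**end**

**Protocol 1:** Prediction with $M$ nodes

The order matters. A single node chosen after reading $x_t\ne0$ could produce any prediction in the interior of $\Delta$.

### 2.4. Biquadratic Forms

A symmetric operator $\Sigma$ on $\Theta$ defines the form
$$F_\Sigma(v,x)=(v\otimes x)'\Sigma(v\otimes x),\qquad v\in V,\ x\in\mathbb R^n.$$
This form determines $g_i'\Sigma g_i$ and $\operatorname{tr}(H(\theta,x)\Sigma)$. It also determines $\operatorname{tr}\Sigma$, because $\Theta$ has an orthonormal basis of product vectors.

For $\Sigma\succcurlyeq0$, the *length* $\operatorname{len}\Sigma$ is the least rank of an operator $S\succcurlyeq0$ with $F_S=F_\Sigma$. Equivalently, it is the least number of squares of bilinear forms that sum to $F_\Sigma$. For example, if $n=d-1=2$, then $I$ has rank 4 and length 2, since
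$$(v_1^2+v_2^2)(x_1^2+x_2^2)=(v_1x_1-v_2x_2)^2+(v_1x_2+v_2x_1)^2 .$$

An *information matrix* is a finite sum $\sum_j\pi_jH(\mu,x_j)$ with $\mu\in\Theta$, $\pi_j>0$ and $\|x_j\|\le1$. Define
$$r=r(n,d)=\max\{\operatorname{len}(H^{-1}):H\text{ is a nonsingular information matrix}\}.$$

**Lemma 2** *For every $m$, the set $\{\Sigma\succcurlyeq0:\operatorname{len}\Sigma\le m\}$ is closed. If $H$ is a limit of information matrices and $c>0$, then $\operatorname{len}((H+cI)^{-1})\le r$.*

**Proof** Along a convergent sequence of operators $\Sigma$, the corresponding operators $S$ of rank at most $m$ have bounded trace. They therefore have a convergent subsequence, which proves the first claim.

Let $u_1,\dots,u_n$ be an orthonormal basis of $\mathbb R^n$. For every $\mu$ we have $ds^{-2}\sum_jH(\mu,su_j)\to I$ as $s\to0$. Thus $H+cI$ is a limit of nonsingular information matrices, and the first claim applies. ■

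## 3. Loss Bounds

The first theorem shows that $r$ nodes are too few.

**Theorem 3** *For every $n\ge1$ and $d\ge2$ there is $\kappa>0$ with the following property. For every $a>0$ there is $C$ such that, for every strategy with at most $r(n,d)$ nodes, some random process of signals in the unit ball and outcomes in $\{e_1,\dots,e_d\}$ satisfies*
$$\mathbf ER_T\ge\Big(\frac k2+\kappa\Big)\ln T-C$$
*for all $T=1,2,\dots$*

The process depends on the strategy. Theorem 3 is proved in Section 4. One more node removes the gap in the limit of large $a$.

**Theorem 4** *For every $n\ge1$ and $d\ge2$ there are $a_0$ and $C$ with the following property. For every $a\ge a_0$, some strategy with $r(n,d)+1$ equally weighted nodes satisfies*
$$R_T\le\Big(1+\frac C{\sqrt a}\Big)\frac k2\ln\Big(1+\frac T{4a}\Big)$$
*for all $T$, all signals in the unit ball and all outcomes in $\Delta$.*

Theorem 4 is proved in Section 5. Against any fixed competitor the penalty is an additive constant, so increasing $a$ does not harm the coefficient of $\ln T$. Together, the two theorems show that the infimum of the attainable coefficients, over $a$ and over $M$-node strategies, equals $k/2$ if and only if $M\ge r+1$.

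**Theorem 5** *If $n=1$ or $d=2$, then $r=k$. If $n\ge2$ and $d\ge3$, then*
$$r\ge\frac k2+1\qquad\text{and}\qquad\binom{r+1}2\le\binom d2\binom{n+1}2 .$$
*In this case $r<k$ and $r\le\frac k{\sqrt2}\sqrt{(1+\frac1n)(1+\frac1{d-1})}$. If moreover $n=2$ or $d=3$, then $r=k/2+1$.*

Theorem 5 is proved in Appendix A. It shows that exactly $n+d-1$ nodes are required whenever $n\le2$ or $d\le3$. For large $n$ and $d$ it determines the number of nodes within a factor of $\sqrt2+o(1)$.

**Remark 6** *The proof of Theorem 3 gives no explicit value of $\kappa$. Theorem 4 says nothing about small $a$. It also counts nodes only, and we make no claim about the time needed to find them.*

## 4. Proof of the Lower Bound

We may assume that the strategy has exactly $r$ nodes. We first show that such a mixture cannot imitate the second-order behaviour of the Bayesian mixture. We then exploit the discrepancy by a perturbation of the outcomes that changes the expected loss of no competitor.

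### 4.1. The Signals

Take an information matrix whose inverse has length $r$, and let $\mu^*$ be its parameter. By Lemma 2, small perturbations of the matrix preserve this length. We may therefore assume that the blocks $\mu_1^*,\dots,\mu_d^*$ are distinct.

Choose a finite set $U$ of unit vectors with two properties:

- for every $u\in U$, the $d$ numbers $u'\mu_i^*$ are distinct;
- no nonzero quadratic form on $\mathbb R^n$ vanishes on $U$.

This is possible because the first property holds on a nonempty open subset of the sphere. The second property implies that $U$ spans $\mathbb R^n$.

Put $L=3d^{r+3}$. Add the signals $su$, for $u\in U$ and $s\in\{1/L,2/L,\dots,1\}$, with small positive weights, and normalise the weights. We obtain a distribution $\pi$ with finite support $X$ such that
$$H_\pi(\mu)=\sum_{x\in X}\pi_xH(\mu,x),\qquad\Sigma^*=H_\pi(\mu^*)^{-1},\qquad\operatorname{len}\Sigma^*=r.$$
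By (2), $H_\pi(\mu)$ is nonsingular for every $\mu$.

### 4.2. One Step

Give the space of functions on $X\times\{1,\dots,d\}$ the standard Euclidean norm. Let $\mathcal N$ be the subspace of functions of the form $c(x)+b_i'x$. For any $\mu$, its elements are precisely the functions $c(x)+b'g_i(\mu,x)$ with $b\in\Theta$.

Given $\mu\in\Theta$, $\varepsilon>0$ and a mixture $\gamma(x)=\sum_{j=1}^rw_j\xi(\vartheta_j,x)$, write $p=\xi(\mu,x)$, $g_i=g_i(\mu,x)$ and $\Sigma=H_\pi(\mu)^{-1}$. Put
$$f(x,i)=\ln\frac{p_i}{\gamma^{(i)}}+\frac\varepsilon2g_i'\Sigma g_i,\qquad D=\sum_x\pi_x\lambda(\gamma(x),p).$$

**Lemma 7** *There are $\kappa_0,\rho_0>0$ such that $D+\operatorname{dist}(f,\mathcal N)\ge\kappa_0\varepsilon$ for every mixture of $r$ nodes, whenever $\|\mu-\mu^*\|\le\rho_0$ and $0<\varepsilon\le\rho_0$.*

**Proof** Suppose not. Then there is a sequence of triples $(\mu,\varepsilon,\gamma)$ along which $\mu\to\mu^*$, $\varepsilon\to0$, and both $D$ and $\operatorname{dist}(f,\mathcal N)$ are $o(\varepsilon)$. We suppress the index and pass to subsequences freely. For a symmetric operator $A$ write
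$$q_A(x,i)=g_i'Ag_i-\operatorname{tr}(AH(\mu,x)).$$

*Step 1: the predictions.* By Pinsker's inequality, $\gamma^{(i)}/p_i-1=o(\sqrt\varepsilon)$. This quantity therefore differs from $\ln(\gamma^{(i)}/p_i)$ by $o(\varepsilon)$, and so it equals
$$\tfrac\varepsilon2g_i'\Sigma g_i+b'g_i+c(x)+o(\varepsilon)$$
for some $b\in\Theta$ and some function $c$. Averaging over $i$ with weights $p_i$ identifies $c(x)$ and gives
$$\frac{\gamma^{(i)}}{p_i}-1=\frac\varepsilon2q_\Sigma+b'g_i+o(\varepsilon). \tag{3}$$
Since $\sum_{x,i}\pi_xp_i(b'g_i)^2=b'H_\pi(\mu)b$, we also get $b=o(\sqrt\varepsilon)$.

*Step 2: the nodes.* We may assume that each node either converges to $\mu^*$ or stays bounded away from it. Call these nodes *near* and *far*, respectively. With $\delta_j=\vartheta_j-\mu$, put
$$m=\sum_{\rm near}w_j\delta_j,\qquad S=\sum_{\rm near}w_j\delta_j\delta_j',\qquad\sigma=\varepsilon+\operatorname{tr}S+\sum_{\rm far}w_j.$$
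Expand the near nodes by Lemma 1 with $\eta=1$ and compare with (3). This yields
$$\sum_{\rm far}w_j\Big(\frac{\xi_i(\vartheta_j,x)}{p_i}-1\Big)-(m+b)'g_i+\frac12q_{S-\varepsilon\Sigma}=o(\sigma). \tag{4}$$
The first and third terms are $O(\sigma)$, so $m+b=O(\sigma)$. We may thus assume that
$$w_j/\sigma\to c_j\ \text{ for far }j,\qquad S/\sigma\to S^*,\qquad\varepsilon/\sigma\to\varepsilon^*,\qquad(m+b)/\sigma\to b^*.$$
These limits satisfy
$$\varepsilon^*+\operatorname{tr}S^*+\sum_{\rm far}c_j=1. \tag{5}$$
Put $A=S^*-\varepsilon^*\Sigma^*$.

*Step 3: separating the terms.* Fix $u\in U$. For each far node we may assume that
$$u'\vartheta_{j,i}-\max_lu'\vartheta_{j,l}\to\alpha_{ji}\in[-\infty,0].$$
For $s>0$, the prediction $\xi_i(\vartheta_j,su)$ then tends to
$$\zeta_{ji}(s)=\frac{e^{s\alpha_{ji}}}{\sum_le^{s\alpha_{jl}}}.$$
Define $\alpha_{0i}$ and $\zeta_{0i}$ in the same way from $\mu^*$. Multiplying (4) by $p_i/\sigma$ and taking limits gives
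$$\sum_{\rm far}c_j(\zeta_{ji}-\zeta_{0i})-\zeta_{0i}\,g_i'b^*+\frac12\zeta_{0i}\,q_A=0 \tag{6}$$
at $s=1/L,\dots,1$. Here $g_i$ and $q_A$ are evaluated at $(\mu^*,su)$.

Multiply (6) by the denominators of the $\zeta_j$ for all far nodes and by the cube of the denominator of $\zeta_0$. Its three terms become $1$, $s$ and $s^2$ times linear combinations of exponentials $e^{\omega s}$ with constant coefficients. At most $d^{r+3}$ real exponents $\omega$ occur.

A sum $\sum_\omega P_\omega(s)e^{\omega s}$, with distinct exponents and nonzero polynomials $P_\omega$, has fewer than $\sum_\omega(1+\deg P_\omega)$ real zeros (Pólya and Szegő, 1976, Part V, Problem 75). Our sum has $L=3d^{r+3}$ zeros, so all its coefficients vanish. Hence each of the three terms in (6) vanishes for all $s>0$ and all $i$.

*Step 4: the far nodes are negligible.* Let $i_0$ be the class with $\alpha_{0i_0}=0$, and suppose that $c_j>0$. The first term of (6) vanishes, so for $i\ne i_0$ and all $s>0$,
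$$\frac{c_j}d\,e^{s\alpha_{ji}}\le c_j\zeta_{ji}(s)\le\zeta_{0i}(s)\le e^{s\alpha_{0i}}.$$
Letting $s\to\infty$ gives $\alpha_{ji}\le\alpha_{0i}<0$. Therefore $\alpha_{ji_0}=0$ and $\zeta_{ji_0}\ge\zeta_{0i_0}$, with equality only if $\alpha_{ji}=\alpha_{0i}$ for all $i$.

Since $\sum_{\rm far}c_j(\zeta_{ji_0}-\zeta_{0i_0})=0$, equality must hold. This is true for every $u\in U$. As $U$ spans $\mathbb R^n$ and $\vartheta_j\in\Theta$, it follows that $\vartheta_j\to\mu^*$, which is impossible for a far node. Thus all $c_j$ are zero.

*Step 5: the forms agree.* Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form on $V$ associated with $F_A(\cdot,u)$. The third term of (6) vanishes, so $F_A(e_i-\zeta_0(s),u)$ does not depend on $i$. Subtracting its values at two classes $i$ and $l$ gives
$$\sum_{h=1}^de^{s\alpha_{0h}}\langle e_i-e_l,\ e_i+e_l-2e_h\rangle=0\qquad\text{for all }s>0.$$
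The exponents are distinct, so every coefficient is zero. The coefficient with $h=l$ gives $F_A(e_i-e_l,u)=0$.

By the choice of $U$, we get $F_A(e_i-e_l,x)=0$ for all $x$. A quadratic form on $V$ is determined by its values at the vectors $e_i-e_l$. Hence $F_A=0$, that is, $F_{S^*}=\varepsilon^*F_{\Sigma^*}$.

*Step 6: the rank.* We now have $\operatorname{tr}S^*=\varepsilon^*\operatorname{tr}\Sigma^*$, so (5) forces $\varepsilon^*>0$. Thus $\sigma=O(\varepsilon)$, and the total weight $W$ of the near nodes tends to 1. Also $m=-b+O(\sigma)=o(\sqrt\varepsilon)$.

It follows that $S^*$ is the limit of $(S-mm'/W)/\sigma$. Up to a positive factor, this operator is the covariance of a distribution on at most $r$ points, so its rank is at most $r-1$. Therefore $\operatorname{len}\Sigma^*\le r-1$, a contradiction. ■

Let $\nu\in(0,1]$ be the minimum of $\pi_x\xi_i(\mu,x)$ over all $x$, all $i$ and $\|\mu-\mu^*\|\le\rho_0$. Let $h$ be the unit vector along the projection of $f$ on $\mathcal N^\perp$, or $h=0$ if this projection vanishes. Define
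$$P(x,i)=\pi_xp_i+\nu h(x,i). \tag{7}$$
Since $h\perp\mathcal N$, this is a probability distribution under which $x$ has law $\pi$ and $g_i$ has mean zero. By (1), $\sum_{x,i}\pi_xp_i\,g_i'\Sigma g_i=k$. Under the conditions of Lemma 7 we therefore have
$$\mathbf E_Pf=\frac{k\varepsilon}2+D+\nu\operatorname{dist}(f,\mathcal N)\ge\Big(\frac k2+\nu\kappa_0\Big)\varepsilon. \tag{8}$$

### 4.3. The Process

Choose $0<\rho\le\min(\rho_0,1/2)$ so small that
$$\kappa:=\frac{1-\rho}{1+2\rho}\Big(\frac k2+\nu\kappa_0\Big)-\frac k2>0.$$
This number does not depend on $a$. Now fix $a$ and a large integer $t_0$. Implied constants below do not depend on $t$, $t_0$ or the strategy.

Let $\hat\theta_t$ minimise $Q_t$, and put $K_t=\nabla^2Q_t(\hat\theta_t)$. Call a time $t\ge t_0$ *regular* if both of the following hold:

- $\|\hat\theta_t-\mu^*\|\le\rho$;
- each $x\in X$ has occurred between $(1-\rho)t\pi_x$ and $(1+\rho)t\pi_x$ times.

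Let $\tau$ be the first irregular time. The process has three phases.

1. In the first $t_0$ steps, present each pair $(x,e_i)$ a number of times equal to $t_0\pi_x\xi_i(\mu^*,x)+O(1)$.
2. For $t_0\le t<\tau$, draw $(x_{t+1},y_{t+1})=(x,e_i)$ from (7). Use the learner's current mixture, $\mu=\hat\theta_t$ and $\varepsilon=1/((1+2\rho)t)$.
3. After time $\tau$, present $(0,e_1)$. The learner and all competitors then lose $\ln d$ on each step, so the regret stays constant.

After the first phase $\nabla Q_{t_0}(\mu^*)=O(1)$. By (2), the Hessian of $Q_{t_0}$ is at least a constant times $t_0I$ on the unit ball around $\mu^*$. Hence $\hat\theta_{t_0}=\mu^*+O(1/t_0)$.

At a regular time, provided $t_0$ is large,
$$(1-\rho)tH_\pi(\hat\theta_t)\preccurlyeq K_t\preccurlyeq(1+2\rho)tH_\pi(\hat\theta_t). \tag{9}$$
The gradient of $Q_{t+1}$ at $\hat\theta_t$ is $g=g_i(\hat\theta_t,x_{t+1})$, which is bounded. The preceding argument therefore gives $\hat\theta_{t+1}-\hat\theta_t=O(1/t)$. The third derivatives of $Q_{t+1}$ are $O(t)$, so Taylor's formula gives
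$$\hat\theta_{t+1}=\hat\theta_t-K_t^{-1}g+O(t^{-2}), \tag{10}$$
$$\min Q_{t+1}-\min Q_t=-\ln\xi_i(\hat\theta_t,x_{t+1})-\tfrac12g'K_t^{-1}g+O(t^{-2}).$$
By the second identity and (9), $R_{t+1}-R_t\ge f(x_{t+1},i)-O(t^{-2})$. By (8), the conditional expectation of this increment is at least
$$\frac{k/2+\nu\kappa_0}{(1+2\rho)t}-O(t^{-2}). \tag{11}$$

It remains to show that the process usually stays regular. The vector $g$ has conditional mean zero. Thus (10) expresses $\hat\theta_{t\wedge\tau}-\hat\theta_{t_0}$ as the sum of a martingale with total variance $O(1/t_0)$ and a term of size $O(1/t_0)$. By Kolmogorov's inequality, the first regularity condition is violated at $\tau$ with probability $O(1/t_0)$.

In the second phase each signal has conditional law $\pi$. By Azuma's inequality, the second condition is violated at $\tau$ with probability $O(\sum_{t\ge t_0}e^{-ct})$ for some $c>0$. We can therefore fix $t_0$ so that $\Pr(\tau=\infty)\ge1-\rho$.

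Finally, $R_t\ge-t\ln d$ for every $t$, as one sees by comparing with $\theta=0$. Use this bound for $t\le t_0$, and sum (11) over the regular times. We get $\mathbf ER_T\ge(k/2+\kappa)\ln T-C$. Theorem 3 follows. ■

## 5. Loss Bounds and the Simplex Algorithm

The algorithm has a learning rate $\eta\in[1/2,1)$, which is chosen below. Put $\beta=(1+\eta)/2$. In this section implied constants depend only on $n$ and $d$, and $a$ is large.

Before step $t$, consider the density on $\Theta$ proportional to $e^{-\eta Q_{t-1}}$. Write $\mathbf E$ for its expectation, $\bar\theta$ for its mean and $\mu$ for its mode. Put
$$\Sigma=\big(\eta\nabla^2Q_{t-1}(\mu)\big)^{-1}\preccurlyeq I/a.$$
The Hessian of $Q_{t-1}$ is an information matrix plus $2aI$. By Lemma 2, there is a linear map $B:\mathbb R^r\to\Theta$ with $F_{BB'}=F_\Sigma$.

Let $z_0,\dots,z_r\in\mathbb R^r$ be the vertices of a regular simplex, scaled so that the uniform distribution on them has mean zero and covariance $I$. The algorithm uses the equally weighted nodes
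$$\vartheta_j=\bar\theta+\sqrt\beta\,Bz_j,\qquad j=0,\dots,r.$$

**Lemma 8** *There is $C_1$ such that, for all large $a$ and $\eta=1-4C_1/\sqrt a$, the prediction on every signal $x$ satisfies*
$$\gamma^{(i)}\ge\big(\mathbf E\,\xi_i(\theta,x)^\eta\big)^{1/\eta},\qquad i=1,\dots,d.$$

**Proof** Substitute $\theta=\mu+\Sigma^{1/2}z$. The density of $z$ is proportional to $e^{-\Psi(z)}$, where $\Psi(z)=\eta(Q_{t-1}(\theta)-Q_{t-1}(\mu))$. Since $\|\theta-\mu\|\le\|z\|/\sqrt a$, inequality (2) gives
$$\tfrac12\|z\|^2e^{-3\|z\|/\sqrt a}\le\Psi(z)\le\tfrac12\|z\|^2e^{3\|z\|/\sqrt a}.$$
For large $a$ we have $\Psi\ge1/4$ on the unit sphere. Convexity then gives $\Psi(z)\ge(\|z\|-1)/4$ everywhere. Consequently
$$\big|e^{-\Psi(z)}-e^{-\|z\|^2/2}\big|=O(a^{-1/2})\,\|z\|^3e^{-\|z\|/5}.$$
It follows that $z$ has mean $O(a^{-1/2})$ and covariance $I+O(a^{-1/2})$, and that $\mathbf Ee^{\|z\|/6}=O(1)$.

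Let $g=g_i(\bar\theta,x)$ and $H=H(\bar\theta,x)$. Put $G=g'\Sigma g$ and $J=\operatorname{tr}(H\Sigma)$, both of which are $O(1/a)$. The vector $\delta=\theta-\bar\theta$ has mean zero and satisfies
$$\|\delta\|\le\frac{\|z-\mathbf Ez\|}{\sqrt a},\qquad(g'\delta)^2+\delta'H\delta\le(G+J)\|z-\mathbf Ez\|^2.$$
Taking expectations in Lemma 1 and using $\ln(1+s)\le s$, we obtain
$$\frac1\eta\ln\mathbf E\,\xi_i(\theta,x)^\eta\le\ln\xi_i(\bar\theta,x)+\frac\eta2G-\frac12J+O(a^{-1/2})(G+J). \tag{12}$$

Now consider the displacements $\delta_j=\vartheta_j-\bar\theta$ of the nodes. They have mean zero and covariance $\beta BB'$. Since $F_{BB'}=F_\Sigma$, the averages of $(g'\delta_j)^2$ and $\delta_j'H\delta_j$ are exactly $\beta G$ and $\beta J$. For the same reason,
$$\|\delta_j\|^2\le(r+1)\operatorname{tr}BB'=(r+1)\operatorname{tr}\Sigma=O(1/a).$$
Apply Lemma 1 with exponent 1, average over the nodes, and use $\ln(1+s)\ge s-s^2$ for small $s$. This gives
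$$\ln\gamma^{(i)}\ge\ln\xi_i(\bar\theta,x)+\frac\beta2(G-J)-O(a^{-1/2})(G+J). \tag{13}$$

The right-hand side of (13) exceeds that of (12) by at least
$$\Big(\frac{1-\eta}4-\frac{C_1}{\sqrt a}\Big)(G+J),$$
where $C_1$ does not depend on $\eta\in[1/2,1)$. The stated choice of $\eta$ makes this zero. ■

For an outcome $y\in\Delta$, Hölder's inequality and Lemma 8 give
$$\mathbf E\prod_i\xi_i(\theta,x)^{\eta y^{(i)}}\le\prod_i\big(\mathbf E\,\xi_i(\theta,x)^\eta\big)^{y^{(i)}}\le\prod_i(\gamma^{(i)})^{\eta y^{(i)}}.$$
Equivalently, $\lambda(\gamma,y)\le-\frac1\eta\ln\mathbf Ee^{-\eta\lambda(\xi(\theta,x),y)}$. These bounds telescope to
$$\mathrm{Loss}(T)\le-\frac1\eta\ln\frac{\int_\Theta e^{-\eta Q_T(\theta)}\,d\theta}{\int_\Theta e^{-\eta a\|\theta\|^2}\,d\theta}.$$
Since $H\preccurlyeq I/2$, we have $Q_T(\theta)\le\min Q_T+(a+T/4)\|\theta-\hat\theta_T\|^2$, where $\hat\theta_T$ is the minimiser. Evaluating the two Gaussian integrals yields
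$$R_T\le\frac k{2\eta}\ln\Big(1+\frac T{4a}\Big).$$
As $1/\eta\le1+8C_1/\sqrt a$, Theorem 4 follows. ■

**Remark 9** *The proof of Theorem 3 also covers randomised strategies if the outcomes may depend on the nodes drawn. It cannot cover randomised strategies on sequences fixed in advance. Indeed, take the two nodes $\bar\theta\pm\sqrt\beta\,\Sigma^{1/2}z$, with $z$ uniform on the sphere of radius $\sqrt k$ in $\Theta$. Then (13) holds in expectation over $z$, and hence so does the bound of Theorem 4.*

## Appendix A. Proof of the Length Bounds

This appendix proves Theorem 5. If $n=1$ or $d=2$, every element of $\Theta$ is a product vector. Then $F_\Sigma$ determines $\Sigma$, and $r=k$. From now on let $n\ge2$ and $d\ge3$.

**The general upper bound.** Biquadratic forms on $V\times\mathbb R^n$ make up a space of dimension $N=\binom d2\binom{n+1}2$. Let $S\succcurlyeq0$ have the least rank $m$ among operators with a given form.

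Suppose that $\binom{m+1}2>N$. Then some nonzero symmetric $A$ supported on the range of $S$ has $F_A=0$. Its trace is zero, so it has a negative eigenvalue. Increasing $s$ from zero in $S+sA$ eventually lowers the rank while keeping the operator positive semi-definite, a contradiction.

Hence $\binom{r+1}2\le N$, and in particular $r\le\sqrt{2N}$. Also $r<k$, because
$$\binom{k+1}2-N=\binom{d-1}2\binom n2>0.$$

**The upper bound for $d=3$ or $n=2$.** We use the following theorem of Blekherman et al. (2019), in the form stated by Hanselka and Sinn (2019). If a real symmetric $m\times m$ matrix polynomial $P(s)$ is positive semi-definite for all real $s$, then $P(s)=B(s)'B(s)$ for some real matrix polynomial $B(s)$ of size $(m+1)\times m$.

For $d=3$, choose a basis $v_1,v_2$ of $V$ and write $F_\Sigma(v_1+sv_2,x)=x'P(s)x$. The diagonal entries of $P$ have degree at most 2, so the entries of $B$ have degree at most 1. Homogenising gives $\operatorname{len}\Sigma\le n+1=k/2+1$. For $n=2$, exchanging the roles of $v$ and $x$ gives $\operatorname{len}\Sigma\le d=k/2+1$.

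**The lower bound.** Let $p=\lfloor n/2\rfloor$. Write $\mathbb R^n$ as $\mathbb R^p\oplus\mathbb R^p$, with one extra coordinate if $n$ is odd. Let $b_1,\dots,b_p$ be the standard basis of $\mathbb R^p$. For $i=1,\dots,d-1$ put
$$E_i=\{(w,(2i+1)w):w\in\mathbb R^p\}.$$
These subspaces meet pairwise only in zero. If $n$ is odd, enlarge every $E_i$ by the extra coordinate. If $n$ is even, enlarge $E_1$ alone by the vector $(0,b_p)$. In both cases
$$\dim(E_i\cap E_l)\le1\quad(i\ne l),\qquad\sum_i\dim E_i\ge\frac k2+1.$$

Take $\mu_i=(ib_1,i^2b_1)$ for $i=1,\dots,d$, and $x_i=((2i+1)b_1,-b_1)$. Subtracting the mean of the $\mu_i$ places $\mu$ in $\Theta$ and changes no prediction. We have $\mu_{i+1}-\mu_i\in E_i$, and $x_i\in E_i^\perp$ unless $E_i^\perp=0$. Moreover,
$$\mu_l'x_i=i(i+1)-(l-i)(l-i-1).$$
Therefore, for every $x\in E_i^\perp$ close to $x_i$, the classes $i$ and $i+1$ tie and beat all other classes.

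Scale such an $x$ into the unit ball and put $v_i=e_i-e_{i+1}$. By (1),
$$H(s\mu,x)\to\tfrac14v_iv_i'\otimes xx'\qquad\text{as }s\to\infty.$$
These signals span $E_i^\perp$, and the $v_i$ form a basis of $V$. Summing over bases of the spaces $E_i^\perp$, we obtain a limit $H_0$ of information matrices with range $\bigoplus_iv_i\otimes E_i^\perp$.

As $c\to\infty$, the operator $(I+cH_0)^{-1}$ tends to the orthogonal projection $\Pi$ on the kernel of $H_0$. The rank of $\Pi$ is $\sum_i\dim E_i$, and $\operatorname{len}\Pi\le r$ by Lemma 2. It remains to show that $\Pi$ is the only positive semi-definite operator with the form $F_\Pi$.

Let $S\succcurlyeq0$ satisfy $F_S=F_\Pi$. This form vanishes at $(v_i,x)$ for $x\in E_i^\perp$. Hence $S$ annihilates $v_i\otimes E_i^\perp$, and so does $A=S-\Pi$. Put
$$A_{il}(x,\tilde x)=(v_i\otimes x)'A(v_l\otimes\tilde x).$$
Polarising $F_A=0$ in $v$ shows that every $A_{il}$ is alternating. The form $A_{ii}$ is also symmetric, so it is zero.

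For $i\ne l$, the form $A_{il}$ vanishes when $x\in E_i^\perp$ or $\tilde x\in E_l^\perp$. Being alternating, it vanishes whenever either argument lies in $E_i^\perp+E_l^\perp=(E_i\cap E_l)^\perp$. It thus descends to an alternating form on a space of dimension at most 1, and so it is zero.

Therefore $S=\Pi$, and $r\ge\operatorname{rank}\Pi\ge k/2+1$. Theorem 5 follows. ■
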